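\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rk}{\operatorname{rk}}
\allowdisplaybreaks

\title{One optimal policy determines a regular mean-field social cost with rich interaction, up to scale and shaping}
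\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether inverse reinforcement learning (RL) can recover the actual objective of a cooperative population, and not merely some objective that reproduces its behavior. The agents follow a known control-affine diffusion whose noise may depend on state and control. In the mean-field (MF) limit they minimize an individual running cost plus an interaction functional, both nonparametric and possibly indefinite. All costs are assumed regular, which chiefly means that the value function is smooth and the Hamiltonian has uniformly positive curvature at the optimal action. Under an explicit rank condition on the Hessian of the interaction, we prove that the deterministic optimal feedback on an open convex set of distributions determines the social cost there, on the demonstrated actions, up to a positive factor and potential shaping. No entropy regularization, second environment or cost measurement is used. The rank condition holds for Gaussian attraction or congestion, and its order of growth is sharp in dimension two or more. The proof rests on a reciprocity law between agents. For analytic data this law also gives model-free recovery of the control curvature, up to scale, from finitely many sampled states. Examples show that uniqueness can fail for linear-quadratic experts and for noncooperative populations.
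\end{abstract}

\section{Introduction}
Mean-field (MF) theory describes a large population through the distribution of its members \citep{LL,CD}. In MF games each agent pursues its own interest. In MF social optimization the agents cooperate to minimize their total cost \citep{HCM}, and multiplicative noise allows this problem to be well posed with indefinite weights \citep{WZ}. Either model can be used only once the cost is known.

Inverse reinforcement learning (RL) seeks the cost in observed optimal behavior. Its basic obstacle has been clear since \citet{Kalman} and \citet{NR}: many costs have the same optimal policy. Scaling and potential shaping \citep{NHR} are harmless, because they preserve the ranking of all policies. The remaining ambiguity is serious. If a single agent uses $u=\alpha(x)$, adding $\|u-\alpha(x)\|^2$ to its cost changes the price of every deviation and leaves its behavior intact. Uniqueness up to shaping is known for entropy-regularized experts, whose random actions reveal these prices, and further environments narrow it down \citep{CCS,Rolland,Skalse}.

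For populations, the available uniqueness results use extra information. \citet{Liao} treat entropy-regularized finite MF games with linearly parameterized rewards. \citet{LMZ} and \citet{Ren} recover nonparametric costs from measurements of the value function. \citet{CDS} identify two scalar parameters of a linear-quadratic (LQ) model from its policy, and leave identifiability for general MF games and control open. \citet{Ding} reconstruct metrics and interaction kernels numerically. For general LQ models the answer is negative, both in MF games \citep{LaLa} and in games with multiplicative noise \citep{Gunther}.

Our starting point is \citet{CLW}, who introduced inverse RL for indefinite LQ MF social optimization with multiplicative noise. They aim to infer the collective objective. What they obtain is a family of weights with the expert's gains, and they show that its members are not unique. This leaves a question: can the behavior of a cooperative population determine its objective?

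In this paper, we show that it can, within a nonparametric class of regular costs, once the interaction is rich enough. The clue is the MF gain $\bar K=\Lambda^{-1}B^\top S$ of \citet{CLW}. Since $S$ is symmetric, so is $\Lambda\bar KB$. This is a linear constraint on the unknown curvature $\Lambda$ with observable coefficients. In a nonlinear population it becomes a reciprocity law, with one such constraint for each pair of states.

Three difficulties stand between reciprocity and uniqueness. First, an underactuated agent reveals only some derivatives of the value function, and an indefinite cost offers no coercivity. Second, control-dependent noise puts the value function into the curvature, so the unknown scale might vary with the distribution. Finally, a useful hypothesis should concern the cost, whereas reciprocity concerns its optimal policy.

We address the first and last difficulties by counting derivatives. A second solution of the reciprocity law forces the agents' responses to satisfy linear differential equations. Their derivatives up to order $k$ then span only $O(k^{n-1})$ dimensions, out of order $k^n$, where $n$ is the state dimension. A Riccati equation for kernels transfers this deficiency to the interaction cost. The second difficulty is removed by a maximum principle.

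The contributions are as follows.
\begin{enumerate}
\item[(1).] For known control-affine dynamics and regular costs with rich interaction, the optimal feedback determines the social cost up to scale and shaping on the demonstrated actions (Theorems~\ref{t:main} and~\ref{t:rich}). This extends to all actions if the running costs are analytic in the control. Under full actuation, the interaction itself is determined up to scale and an affine term.
\item[(2).] The coefficients of the reciprocity law can be measured without a model. If they and the curvature are analytic and the policy is responsive, then $m^3+m^2+m$ random states suffice to recover the curvature at those states up to one factor, where $m$ is the number of inputs (Theorem~\ref{t:sample}).
\item[(3).] For $n\ge2$, the rank threshold is sharp up to a constant factor. An LQ expert with $\bar KB\neq0$ is not identifiable in our class, although arbitrarily small perturbations of it are. A policy that identifies a social cost can be an equilibrium for every smooth uniformly convex control cost of a selfish agent (Section~\ref{s:ex}).
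\end{enumerate}

Several ingredients have earlier counterparts. Symmetry of the second measure derivative is the usual mark of a potential MF game \citep{CDLL}, and symmetric responses of an optimizer go back to \citet{Hotelling}. That additive structure makes a utility cardinal is due to \citet{Debreu} and his predecessors. Comparing two costs through the eigenvalues of one Hessian relative to the other is standard for equivalent metrics \citep{JMZ}. A related gain in identifiability from smooth marginals occurs in inverse optimal transport \citep{PPT}. To our knowledge, the uniqueness theorem and its rank criterion are new.

Section~\ref{s:form} states the problem. Section~\ref{s:main} proves uniqueness, and Section~\ref{s:free} treats model-free recovery. Section~\ref{s:ex} gives examples, and Section~\ref{s:end} concludes.

\textbf{Notation:} $\mathbb{S}^m$ denotes the symmetric $m\times m$ matrices and $\delta_y$ the unit mass at $y$. The set $\cP$ consists of the probability measures on $\R^n$ with finite moments of all orders. Convergence in $\cP$ means weak convergence together with convergence of all moments. We write $\bar x=\int x\,d\mu$ and $\|\mu\|_2^2=\int\|x\|^2d\mu$. A function $\phi(\mu,z)$ of a measure and a Euclidean variable is \emph{tame} if it is $C^\infty$ in $z$ and each $z$-derivative is jointly continuous and polynomially bounded in $z$, uniformly on compact sets of $\mu$.

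A \emph{segment} is a path $\mu+s\eta$, $0\le s\le1$, with $\eta=\mu'-\mu$ and $\mu,\mu'\in\cP$. A continuous $V:\cP\to\R$ is of class $\mathcal C^2$ if there are tame functions $V_1(\mu,x)$ and $V_2(\mu,x,y)=V_2(\mu,y,x)$ such that, along every segment,
\[
\frac{d}{ds}V=\int V_1(\cdot,x)\,\eta(dx),\qquad \frac{d}{ds}V_1(\cdot,x)=\int V_2(\cdot,x,y)\,\eta(dy).
\]
These functions are unique up to terms independent of one of the space variables, which play no role below. The symbol $\dd_y$ denotes the derivative at $s=0$ for $\eta=\delta_y-\mu$. A subscript $x$, $y$ or $z$ on a differential operator names the variable on which it acts.

\section{Problem Formulation}\label{s:form}
This section describes an expert population that minimizes an unknown social cost, and a learner who sees only its policy. We work throughout in the MF limit.

\subsection{Nonlinear Mean-Field Social Control for the Expert}
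A representative agent has state $x_t\in\R^n$ and control $u_t\in\R^m$, with
\begin{equation}\label{dyn}
dx_t=b(x_t,u_t)\,dt+\sum_{r=1}^q\sigma_r(x_t,u_t)\,dw_r(t),\qquad b=f(x)+B(x)u,\quad \sigma_r=g_r(x)+D_r(x)u,
\end{equation}
where the $w_r$ are independent Brownian motions. The generator is
\[
\cG^u\phi=b^\top\nabla\phi+\tfrac12\textstyle\sum_r\sigma_r^\top\nabla^2\phi\,\sigma_r .
\]
The following assumption is in force throughout.
\begin{assum}\label{a:dyn}
The functions $f,B,g_r,D_r$ are tame, each $D_r$ is bounded, and $B(x)$ has rank $m$ for every $x$.
\end{assum}
The noise may be degenerate or absent, and no controllability is required. A \emph{social cost} is a pair $(\ell,F)$, with $\ell(x,u)$ tame and $F\in\mathcal C^2$. No sign condition is imposed on either term. With $\mu_t$ the law of $x_t$ and a fixed $\rho\ge0$, the cost per agent is
\[
J(u)=\int_0^\infty e^{-\rho t}\big[\E\,\ell(x_t,u_t)+F(\mu_t)\big]dt .
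\]

\begin{defn}\label{d:reg}
The social cost is \emph{regular}, with value $V\in\mathcal C^2$ and tame policy $\alpha(\mu,x)$, if the following hold for $H(\mu,x,u)\triangleq\ell(x,u)+\cG^uV_1(\mu,x)$.
\begin{enumerate}
\item[(R1)] $\alpha(\mu,x)$ minimizes $H(\mu,x,\cdot)$, and
\begin{equation}\label{hjb}
\rho V(\mu)=F(\mu)+\int H(\mu,x,\alpha(\mu,x))\,\mu(dx).
\end{equation}
\item[(R2)] The \emph{curvature} $\Lambda(\mu,x)\triangleq\partial_u^2H(\mu,x,\alpha(\mu,x))$ satisfies $\Lambda\ge\lambda_0I$ for a constant $\lambda_0>0$.
\item[(R3)] For each $\mu$, the matrix $\nabla_x\nabla_yV_2(\mu,x,y)$ is bounded.
\item[(R4)] The coefficients of \eqref{dyn} at $u=\alpha(\mu,x)$ are bounded by a multiple of $1+\|x\|+\|\mu\|_2$. On sets where $\|\mu\|_2$ is bounded, they are Lipschitz in $x$ and, for the quadratic Wasserstein distance, in $\mu$.
\end{enumerate}
\end{defn}

By (R4), the closed loop $u_t=\alpha(\mu_t,x_t)$ has a unique solution, whose law is continuous in $\cP$. Define the \emph{advantage}
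\[
\cA(\mu,x,u)\triangleq H(\mu,x,u)-H(\mu,x,\alpha(\mu,x))\ge0 .
\]
Consider any control for which all moments of $x_t$ and $u_t$ are locally bounded in $t$. It\^o's formula gives $\frac{d}{dt}V(\mu_t)=\E\,\cG^{u_t}V_1(\mu_t,x_t)$ for almost every $t$, so \eqref{hjb} yields
\begin{equation}\label{ver}
\int_0^\tau e^{-\rho t}\big[\E\,\ell(x_t,u_t)+F(\mu_t)\big]dt+e^{-\rho\tau}V(\mu_\tau)-V(\mu_0)=\E\int_0^\tau e^{-\rho t}\cA(\mu_t,x_t,u_t)\,dt .
\end{equation}
Hence $\alpha$ is optimal in any class of such controls that contains it and on which $e^{-\rho\tau}V(\mu_\tau)\to0$. The regret of a control in that class is its integrated advantage.

\begin{rem}\label{r:lq}
The model of \citet{CLW} has $b=Ax+Bu$, $\sigma_1=Cx+Du$, $\rho=0$, and
\begin{gather*}
\ell=x^\top Q_ex+u^\top R_eu,\qquad F=-\bar x^\top Q_{\Gamma_e}\bar x,\\
V=\int x^\top P_ex\,d\mu+\bar x^\top S_e\bar x,\qquad \alpha=-K_ex-\bar K_e\bar x .
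\end{gather*}
Their two Riccati equations give \eqref{hjb}, and (R2) is their condition $R_e+D^\top P_eD>0$. In general, regularity asks for a classical solution of the master equation that is smooth in space. Classical solvability has been studied under monotonicity \citep{CDLL,CP}. Here it is a hypothesis, which we verify in the examples.
\end{rem}

\subsection{Identification Problem for the Learner}
\begin{assum}\label{a:obs}
The learner knows \eqref{dyn} and $\rho$, and observes $\alpha$ on $\cO\times\R^n$, where $\cO\subset\cP$ is nonempty, open and convex.
\end{assum}
This is the nonlinear counterpart of knowing the gains $K_e$ and $\bar K_e$. The set $\cO$ may be arbitrarily small. The \emph{demonstrated actions} at $x$ form the set $\cU(x)\triangleq\{\alpha(\mu,x):\mu\in\cO\}$. Objects belonging to the learner's cost carry a tilde.

\begin{defn}\label{d:eq}
Two regular costs \emph{agree up to scale and shaping} if there is a constant $c>0$ such that
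\begin{equation}\label{eq}
\tilde\cA(\mu,x,u)=c\,\cA(\mu,x,u)\qquad\text{for all }\mu\in\cO,\ x\in\R^n,\ u\in\cU(x).
\end{equation}
\end{defn}
To explain the name, put $\Phi=\tilde V-cV$. By \eqref{hjb} and \eqref{eq}, every feedback $v(x)\in\cU(x)$ of polynomial growth satisfies, for $\mu\in\cO$,
\[
\int\tilde\ell(x,v)\,d\mu+\tilde F(\mu)=c\Big[\int\ell(x,v)\,d\mu+F(\mu)\Big]+\rho\Phi(\mu)-\int\cG^{v}\Phi_1\,d\mu .
\]
The last two terms are shaping by the potential $\Phi$. By \eqref{ver}, the two costs assign proportional regrets to all controls that keep $\mu_t$ in $\cO$ and use demonstrated actions.

\begin{prob}\label{p}
Under Assumptions~\ref{a:dyn} and~\ref{a:obs}, find conditions on the expert's regular cost under which every regular cost with the observed policy agrees with it up to scale and shaping.
\end{prob}
These two ambiguities cannot be removed. Indeed, $(c\ell+\rho\psi-\cG^u\psi,\,cF)$ has the same policy as $(\ell,F)$ for all $c>0$ and all tame $\psi(x)$.

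\section{Model-Based Identifiability of the Social Cost}\label{s:main}
In this section, we solve Problem~\ref{p}. We derive the reciprocity law, prove uniqueness under a rank condition on the policy, and then deduce that condition from one on the cost. The argument $\mu$ is omitted when it is fixed.

\subsection{Reciprocity and Rank Conditions}
Define an $\R^m$-valued operator $\cD$, which depends on $\mu$, and an $\mathbb S^m$-valued operator $\cE$ by
\[
\cD\phi\triangleq B^\top\nabla\phi+\sum_rD_r^\top\nabla^2\phi\;\sigma_r(x,\alpha),\qquad \cE\phi\triangleq\sum_rD_r^\top\nabla^2\phi\,D_r .
\]
Both annihilate constants, and
\begin{equation}\label{du}
\partial_u\cG^u\phi=\cD\phi+(\cE\phi)(u-\alpha),\qquad \Lambda=\partial_u^2\ell(x,\alpha)+\cE V_1 .
\end{equation}
Put $S=V_2(\mu,\cdot,\cdot)$ and $\hat S(x,y)=\dd_yV_1(\mu,x)=S(x,y)-\int S(x,z)\mu(dz)$. The \emph{response} $\chi$ and the $m\times m$ matrices $Z$ and $M$ are
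\[
\chi(x,y)\triangleq\dd_y\alpha(\mu,x),\qquad Z_{ij}(x,y)\triangleq(\cD_j)_y\chi_i(x,y),\qquad M_{ij}(x,y)\triangleq(\cD_i)_x(\cD_j)_yS(x,y).
\]
For $\mu\in\cO$, the objects $\cD$, $\chi$ and $Z$ are determined by the observed policy.

\begin{thm}[Reciprocity]\label{t:rec}
For a regular cost, $\alpha$ is $C^1$ along segments, with derivative $\int\chi(\cdot,x,y)\eta(dy)$, and $\chi$ is tame. Moreover,
\begin{gather}
\Lambda(x)\chi(x,y)=-\cD_x\hat S(x,y),\qquad \Lambda(x)Z(x,y)=-M(x,y),\label{resp}\\
\Lambda(x)Z(x,y)=Z(y,x)^\top\Lambda(y).\label{rec}
\end{gather}
\end{thm}
\begin{proof}
By (R1), $\partial_uH=0$ at $u=\alpha$. Along a segment, $\partial_uH$ is $C^1$ in $(s,u)$, $\alpha$ is continuous and $\Lambda$ is invertible. The implicit function theorem gives $\Lambda\,\frac{d\alpha}{ds}=-\int\cD_xV_2(\cdot,x,y)\eta(dy)$. This proves differentiability and the first identity in \eqref{resp}. Tameness follows from that identity and (R2). Applying $\cD_y$ gives the second identity. Since $S$ is symmetric, $M(x,y)=M(y,x)^\top$, which is \eqref{rec}.
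\end{proof}

\begin{rem}
For $m=1$, \eqref{rec} implies $Z(x,y)Z(y,z)Z(z,x)=Z(y,x)Z(z,y)Z(x,z)$. This analogue of Kolmogorov's cycle criterion is a necessary condition for social optimality that involves no unknown cost. In the LQ case $Z=-\bar K_eB$ is constant, so \eqref{rec} collapses to a single matrix equation.
\end{rem}

The \emph{$k$-jet} of $\phi$ at $x$ is the vector $(\partial^\beta\phi(x))_{1\le|\beta|\le k}$. Let $\cJ_k(x)$ be the space of linear functionals of this jet, which has dimension $\binom{n+k}{n}-1$. For $k\ge2$, set
\[
h_k\triangleq\binom{n+k}{n}-\binom{n+k-2}{n}.
\]
This sequence is nondecreasing, and $h_k\sim 2k^{n-1}/(n-1)!$ as $k\to\infty$.

The \emph{response functions} at $\mu$ are the functions $y\mapsto e^\top\cD_zS(z,y)$, with $z\in\R^n$ and $e\in\R^m$. By \eqref{resp}, up to additive constants they are the observable functions $e^\top\chi(z,\cdot)$. Let $r_k(\mu,x)$ be the dimension of the span of their $k$-jets at $x$. For a smooth kernel $\Xi(x,y)$, let $\rk_k\Xi$ at $x$ be the rank of the matrix $\big(\partial_x^\beta\partial_y^\gamma\Xi(x,x)\big)_{1\le|\beta|,|\gamma|\le k}$. All these ranks are lower semicontinuous.

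\begin{defn}\label{d:rich}
The policy is \emph{responsive} at $(\mu,x)$ if $r_k(\mu,x)>2h_k$ for some $k\ge2$. The interaction is \emph{rich} at $(\mu,x)$ if $\rk_kF_2(\mu,\cdot,\cdot)>14h_{k+2}$ at $x$ for some $k\ge2$.
\end{defn}
Both conditions are open. Each asks for only a fraction $O(1/k)$ of the largest possible rank. The next lemma explains the thresholds.

\begin{lem}\label{l:count}
Fix $\mu$, $k\ge2$ and a nonempty open set $O\subset\R^n$. Let $P_j=p_j^\top\cD$ for $j=1,2$, where $p_j:O\to\R^m\setminus\{0\}$ is smooth.
\begin{enumerate}
\item[1)] For $x$ in an open dense subset of $O$, the functionals $\phi\mapsto\partial^\beta(P_j\phi)(x)$, $|\beta|\le k-2$, span a subspace $\cI_k(P_j)$ of codimension $h_k-1$ in $\cJ_k(x)$.
\item[2)] Let $\mathcal F$ be a family of smooth functions. Suppose either that each member is annihilated on $O$ by $P_1$ or by $P_2$, or that on $O$ the operator $P_1$ maps $\mathcal F$ into the constant multiples of one smooth function. Then at every point of $O$ the $k$-jets of $\mathcal F$ span at most $2h_k$ dimensions.
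\end{enumerate}
\end{lem}
\begin{proof}
The operator $P_j$ has no term of order zero, and its first-order coefficient $Bp_j$ never vanishes. Consider the points at which its second-order coefficient is nonzero, or near which that coefficient vanishes identically. They form an open dense set. Near such a point $x$, the operator has order one or two, and its principal symbol at $x$ is nonzero. For a nonzero polynomial $\pi$, the top-order part of $\pi(\partial)P_j$ at $x$ is the product of this symbol and the top-order part of $\pi$, so it is nonzero. The $\binom{n+k-2}{n}$ functionals are therefore independent, which proves 1).

Take $x$ where 1) holds for both operators. In the first case of 2), $\mathcal F$ is annihilated by $\cI_k(P_1)\cap\cI_k(P_2)$. In the second, it is annihilated by a subspace of codimension at most one in $\cI_k(P_1)$. Either space has codimension at most $2h_k$ in $\cJ_k(x)$. Lower semicontinuity extends the bound to all of $O$.
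\end{proof}

\begin{lem}\label{l:rigid}
Fix $\mu$, and let $O$ be the open set of $x$ at which the policy is responsive.
\begin{enumerate}
\item[1)] Let $G\subset\R^n$ be open and dense, and let $X:G\to\mathbb S^m$ be smooth with
\begin{equation}\label{recX}
X(x)Z(x,y)=Z(y,x)^\top X(y),\qquad x,y\in G.
\end{equation}
Then $X\Lambda^{-1}$ is a locally constant multiple of $I$ on $O\cap G$.
\item[2)] For $x$ in a dense subset of $O$, the columns of $Z(x,y)$, $y\in\R^n$, span $\R^m$.
\end{enumerate}
\end{lem}
\begin{proof}
The matrix $E=X\Lambda^{-1}$ is diagonalizable over $\R$, since $\Lambda>0$. By \eqref{resp}, equation \eqref{recX} reads $E(z)M(z,y)=M(z,y)E(y)^\top$. Let $z\in G$ and $e^\top E(z)=\lambda e^\top$. The response function $\phi=e^\top\cD_zS(z,\cdot)$ has $\cD\phi(y)=M(z,y)^\top e$, and hence
\begin{equation}\label{eig}
(E(y)-\lambda I)\,\cD\phi(y)=0,\qquad y\in G.
\end{equation}
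Let $\mathcal F$ be the family of all such $\phi$. The left eigenvectors of $E(z)$ span $\R^m$ and $G$ is dense, so the $k$-jets of $\mathcal F$ at $x$ span $r_k(\mu,x)$ dimensions. Thus the hypothesis of Lemma~\ref{l:count}, part 2), cannot hold for $\mathcal F$ on any ball in $O$.

Suppose that $E$ is not scalar at some point of $O\cap G$. On the open subset of $O\cap G$ where the number of distinct eigenvalues is largest, the eigenvalues and eigenprojections are smooth. On a small ball we can choose smooth left eigenvectors $p_1,p_2$ whose eigenvalues $\lambda_1,\lambda_2$ have disjoint ranges. By \eqref{eig}, $(\lambda_j-\lambda)\,p_j^\top\cD\phi=0$. The constant $\lambda$ misses one of the two ranges, so each $\phi\in\mathcal F$ is annihilated on the ball by $p_1^\top\cD$ or by $p_2^\top\cD$. This is impossible, and so $E=\lambda_1I$ on $O\cap G$.

If $\nabla\lambda_1\ne0$ on a ball, then $\{\lambda_1\ne\lambda\}$ is dense in that ball for every $\lambda$. Then \eqref{eig} gives $\cD\phi=0$ on the ball for all $\phi\in\mathcal F$, which is again impossible. This proves 1).

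If 2) fails, the columns of $M(x,\cdot)$ span a proper subspace for all $x$ in a nonempty open subset of $O$. Near a point where its dimension is largest, this subspace has a smooth basis, and hence a smooth nonzero normal $p(x)$. Then $p^\top\cD$ annihilates every response function there, contrary to Lemma~\ref{l:count}.
\end{proof}

\subsection{Uniqueness of the Recovered Cost}
\begin{thm}[Identifiability]\label{t:main}
Let Assumptions~\ref{a:dyn} and~\ref{a:obs} hold, and let $(\ell,F)$ and $(\tilde\ell,\tilde F)$ be regular costs with the same policy on $\cO\times\R^n$. Suppose that the policy is responsive on a dense subset of $\cO\times\R^n$. By Theorem~\ref{t:rich} below, this holds if $F$ is rich on a dense subset. Then:
\begin{enumerate}
\item[(1)] The two costs agree up to scale and shaping, with some constant $c>0$.
\item[(2)] The set $\cU(x)$ has nonempty interior for a dense set of $x$. If $\ell$ and $\tilde\ell$ are real-analytic in $u$, then \eqref{eq} holds for all $u\in\R^m$.
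\item[(3)] Suppose that the dynamics are fully actuated, in the sense that the only smooth $\phi$ with $\partial_u\cG^u\phi\equiv0$ are constants. Then $\tilde F-cF$ is affine on $\cO$.
\end{enumerate}
\end{thm}
\begin{proof}
First, we compare the curvatures. Both satisfy \eqref{rec} with the same $Z$. By Lemma~\ref{l:rigid}, $\tilde\Lambda\Lambda^{-1}$ is scalar and has zero $x$-gradient at every responsive point. By continuity the same holds on $\cO\times\R^n$. Hence
\begin{equation}\label{cmu}
\tilde\Lambda(\mu,x)=c(\mu)\Lambda(\mu,x),
\end{equation}
where $c>0$ is continuous. By \eqref{du} and Theorem~\ref{t:rec}, $c$ is $C^1$ along segments in $\cO$, with derivative $\int\gamma\,d\eta$, where $\gamma(\mu,y)\triangleq\dd_yc$ is smooth in $y$.

Next, we show that $c$ is constant. Fix $\mu\in\cO$, and put $T=\tilde S-c(\mu)S$ and $\hat T(x,y)=T(x,y)-\int T(x,z)\mu(dz)$. Equations \eqref{resp} and \eqref{cmu} give
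\begin{equation}\label{DT}
\cD_x\hat T(x,y)=0 .
\end{equation}
Apply $\dd_y$ to the $(i,j)$ entry of \eqref{cmu}, using \eqref{du}. This gives
\begin{equation}\label{third}
\theta_{ij}(x)^\top\chi(x,y)+(\cE_{ij})_x\hat T(x,y)=\gamma(y)\Lambda_{ij}(x),
\end{equation}
where $\theta_{ij}\triangleq\partial_u\partial_{u_i}\partial_{u_j}\big(\tilde\ell-c(\mu)\ell\big)(x,\alpha)\in\R^m$. By \eqref{DT}, $\cD_xT$ does not depend on $y$. By symmetry, $\cD_y\hat T=\cD_yT$ does not depend on $x$, so $\cE_x$ annihilates it. Applying $(\cD_l)_y$ to \eqref{third} and using \eqref{resp}, we obtain
\[
(\Lambda^{-1}\theta_{ij})(x)^\top\,\cD_x\big[(\cD_l)_yS(y,x)\big]=-\cD_l\gamma(y)\,\Lambda_{ij}(x).
\]
Thus $(\Lambda^{-1}\theta_{ij})^\top\cD$ maps every response function to a constant multiple of $\Lambda_{ij}$. By Lemma~\ref{l:count}, $\theta_{ij}$ vanishes at every responsive point. By continuity it vanishes on $\cO\times\R^n$, and \eqref{third} reduces to
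\begin{equation}\label{ET}
\cE_x\hat T(x,y)=\gamma(y)\Lambda(x).
\end{equation}
Suppose that $\gamma(y)\ne0$ for some $y$, and put $\phi=\hat T(\cdot,y)/\gamma(y)$. By (R3), the gradient
\[
\nabla_x\hat T(x,y)=\int\big[\nabla_xT(x,y)-\nabla_xT(x,z)\big]\mu(dz)
\]
is bounded in $x$. For each $\epsilon>0$, the function $\phi(x)-\epsilon\|x\|^2$ therefore attains its maximum. At a maximum point $\nabla^2\phi\le2\epsilon I$, and so
\[
\lambda_0I\le\Lambda=\cE\phi\le2\epsilon\sum_rD_r^\top D_r .
\]
This fails for small $\epsilon$, because the $D_r$ are bounded. Hence $\gamma\equiv0$ for every $\mu\in\cO$, and $c$ is constant on the convex set $\cO$.

We now prove (1). Put $\Phi=\tilde V-cV$, so that $\dd_y\Phi_1=\hat T$. By \eqref{du}, \eqref{DT} and \eqref{ET}, $\partial_u\cG^u_x\hat T=0$ for all $u$. Integration along segments shows that $\partial_u\cG^u\Phi_1(\mu,x)$ is independent of $\mu\in\cO$. Fix $\mu^0\in\cO$ and let $\Psi(x,u)=(\tilde H-cH)(\mu^0,x,u)$. Then $\partial_u(\tilde H-cH)=\partial_u\Psi$ for all $\mu\in\cO$, and therefore
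\begin{equation}\label{Psi}
(\tilde\cA-c\cA)(\mu,x,u)=\Psi(x,u)-\Psi(x,\alpha(\mu,x)).
\end{equation}
Both Hamiltonians are stationary at $\alpha(\mu,x)$, so $\partial_u\Psi(x,\cdot)$ vanishes on $\cU(x)$. Any two points of $\cU(x)$ are joined within $\cU(x)$ by a $C^1$ path, namely the image of a segment. Hence $\Psi(x,\cdot)$ is constant on $\cU(x)$, and \eqref{Psi} gives (1).

For (2), Lemma~\ref{l:rigid} provides, for a dense set of $x$, some $\mu\in\cO$ at which the columns of $Z(x,\cdot)$ span $\R^m$. The values of $\chi(x,\cdot)$ then span $\R^m$ as well. Choose a basis $\chi(x,y_1),\dots,\chi(x,y_m)$. For small $s_j\ge0$, the map
\[
(s_1,\dots,s_m)\mapsto\alpha\Big(\mu+\sum_js_j(\delta_{y_j}-\mu),\,x\Big)
\]
is $C^1$ with invertible Jacobian, so $\cU(x)$ has an interior point. In the analytic case, $\Psi(x,\cdot)$ is then constant on $\R^m$ for these $x$, and by continuity for all $x$. Now use \eqref{Psi}.

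Finally, under the hypothesis of (3), $\Phi_1(\mu,\cdot)-\Phi_1(\mu^0,\cdot)$ is constant in $x$. Hence $\Phi$ is affine on $\cO$, and $\tilde H-cH=\Psi$ there. Subtracting the two equations \eqref{hjb} gives
\[
\tilde F(\mu)-cF(\mu)=\rho\Phi(\mu)-\int\Psi(x,\alpha(\mu^0,x))\,\mu(dx),
\]
which is affine in $\mu$.
\end{proof}

\begin{rem}
Full actuation holds if $m=n$ and all $D_r=0$. It also holds if $m=n$, $q=1$ and $D_1$ is invertible. In these cases the policy determines the kernel $F_2$ up to the factor $c$ and functions of one variable. This kernel is the nonlinear counterpart of $Q_{\Gamma_e}$.
\end{rem}

\subsection{Analysis of the Rank Conditions}
The next theorem passes from the cost to the policy. It uses no convexity.

\begin{thm}\label{t:rich}
Let $(\ell,F)$ be regular, and let $\Omega\subset\cP\times\R^n$ be an open set containing no responsive point. Then on $\Omega$, for all $k\ge2$,
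\begin{equation}\label{bounds}
\rk_kV_2\le3h_k,\qquad \rk_kF_2\le14h_{k+2}.
\end{equation}
In particular, if $F$ is rich on a dense subset of $\cO\times\R^n$, then the policy is responsive on a dense subset.
\end{thm}
\begin{proof}
First, we bound the rank of $V_2$. Let $(\mu,x)\in\Omega$, and let $\mathcal B\subset\cJ_k(x)$ be the annihilator of the response functions. Its codimension is $r_k\le2h_k$. For $\nu\in\mathcal B$, the function $\phi=\nu_yS(\cdot,y)$ satisfies $\cD\phi\equiv0$. Thus the bilinear form that $S$ defines on $\cJ_k(x)$ vanishes on $\cI_k(\cD_1)\times\mathcal B$, and its rank is at most the sum of the two codimensions. By Lemma~\ref{l:count}, this is at most $3h_k$ for a dense set of $x$ in each slice of $\Omega$. Lower semicontinuity gives the first bound on all of $\Omega$.

Next, we derive a Riccati equation for $V_2$. Define the tame kernel
\[
W(\mu,x,y)\triangleq\int\chi(z,x)^\top\Lambda(z)\chi(z,y)\,\mu(dz).
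\]
It is annihilated by $\mathcal B$, so $\rk_kW\le2h_k$ on $\Omega$. Let $\mu_t$ be the closed-loop law started at $\mu$, and freeze the feedback $\alpha(\mu_t,\cdot)$. Let $\xi_t^x$ be the resulting diffusion started at $x$, with generator $\cL^t$. For a kernel $\Xi$, put $\cT_t\Xi(x,y)=\E\,\Xi(\xi_t^x,\check\xi_t^y)$, where $\check\xi$ is an independent copy of $\xi$.

The frozen coefficients are Lipschitz in $x$ and have polynomially bounded derivatives of all orders, locally uniformly in $t$. Therefore $\xi_t^x$ is infinitely differentiable in $x$ in every $L^p$, with derivatives that are $L^p$-continuous in $(t,x)$ \citep[Section~2.8]{Krylov}. For tame $\Xi$, the space derivatives of $\cT_t\Xi$ are consequently jointly continuous in $t$ and in the measure arguments of $\Xi$.

Apply the frozen feedback to the initial law $\mu+s\eta$. The law at time $t$ is $\mu_t+s\eta_t$, where $\iint\Xi\,d\eta_td\eta_t=\iint\cT_t\Xi\,d\eta\,d\eta$. In \eqref{ver}, the term containing $\ell$ is then affine in $s$. By Taylor's formula in $u$ and Theorem~\ref{t:rec},
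\[
\lim_{s\downarrow0}s^{-2}\cA\big(\mu_t+s\eta_t,z,\alpha(\mu_t,z)\big)=\tfrac12\,a^\top\Lambda(\mu_t,z)\,a,\qquad a=\int\chi(\mu_t,z,y)\,\eta_t(dy).
\]
The quotient is polynomially bounded in $z$, uniformly in $s$ and in $t\le\tau$. We may thus compare the coefficients of $s^2$ in \eqref{ver}. The result is $\iint\Xi_\tau\,d\eta\,d\eta=0$, where
\[
\Xi_\tau\triangleq\int_0^\tau e^{-\rho t}\,\cT_t(F_2-W)(\mu_t)\,dt+e^{-\rho\tau}\cT_\tau V_2(\mu_\tau)-V_2(\mu).
\]
Take for $\eta$ the measures $\delta_x-\mu$ and $\delta_y-\mu$ and their average. Polarization shows that the symmetric kernel $\Xi_\tau$ is a sum of functions of one variable, so its mixed derivatives vanish. By It\^o's formula,
\[
e^{-\rho\tau}\cT_\tau V_2(\mu_\tau)=V_2(\mu_\tau)+\int_0^\tau e^{-\rho t}\,\cT_t(\cL_x^t+\cL_y^t-\rho)V_2(\mu_\tau)\,dt .
\]
Substitute this into $\Xi_\tau$, divide by $\tau$ and let $\tau\downarrow0$. After applying any $\partial_x^\beta\partial_y^\gamma$ with $|\beta|,|\gamma|\ge1$, we obtain
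\begin{equation}\label{ric}
F_2=W-(\cL^0_x-\rho)V_2-\cL^0_yV_2+\lim_{\tau\downarrow0}\frac{V_2(\mu)-V_2(\mu_\tau)}{\tau}.
\end{equation}

Finally, we count ranks at $(\mu,x)\in\Omega$. The first term on the right of \eqref{ric} has rank at most $2h_k$. Composition with $\cL^0-\rho$ or with $\cL^0$ maps $\cJ_k(x)$ into $\cJ_{k+2}(x)$, so each of the next two terms has rank at most $3h_{k+2}$. For small $\tau$ we have $(\mu_\tau,x)\in\Omega$. The difference quotient therefore has rank at most $6h_k$, and so does its limit. The sum of these bounds is at most $14h_{k+2}$.
\end{proof}

In the LQ case the limit in \eqref{ric} is zero, and \eqref{ric} is the Riccati equation for $S_e$ in \citet{CLW}. We close this section by showing that richness is common. With $\omega(x)\equiv1$ or $\omega(x)=e^{-\|x\|^2}$, define
\[
\kappa(x,y)=\omega(x)\omega(y)e^{-\|x-y\|^2/2},\qquad \cK(\mu)=\frac12\iint(\kappa-1)\,d\mu\,d\mu .
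\]

\begin{prop}\label{p:gen}
The kernel $\cK_2$ defines a positive definite form on every $\cJ_k(x)$. Moreover:
\begin{enumerate}
\item[1)] Let $F^0$ be a smooth function of finitely many statistics $\int\phi_i\,d\mu$, with $\phi_i$ tame. Then $F^0+\varepsilon\cK$ is rich everywhere for every $\varepsilon\neq0$.
\item[2)] For any $F^0\in\mathcal C^2$, the interaction $F^0+\varepsilon\cK$ is rich on a dense subset of $\cP\times\R^n$ for all but countably many $\varepsilon$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\zeta$ be a standard Gaussian vector. The value of the form at $\nu\ne0$ is $\E|\nu(\omega\,e^{\mathrm i\zeta^\top\cdot})|^2$. The expression inside the modulus is $e^{\mathrm i\zeta^\top x}$ times a nonzero polynomial in $\zeta$, so the value is positive. In 1), $\rk_kF^0_2$ is bounded in $k$, while $\binom{n+k}{n}/h_{k+2}\to\infty$. In 2), fix $k$ with $\binom{n+k}{n}-1>14h_{k+2}$, and fix a countable dense set of $(\mu,x)$. At each of its points, the determinant of the jet matrix of $F^0_2+\varepsilon\cK_2$ is a nonzero polynomial in $\varepsilon$. Exclude the roots of these polynomials.
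\end{proof}

\section{Model-Free Recovery of the Control Curvature}\label{s:free}
The curvature $\Lambda$ prices small deviations from the expert's behavior. This section shows that, at a fixed distribution, it can be found up to scale without knowing \eqref{dyn}.

\subsection{Data-Driven Measurement of Reciprocity}
Let $v:\R^n\to\R^m$ be a smooth, compactly supported probing signal. Start the population at $\mu$, apply $u=\alpha(\mu,x)\pm v(x)$, and call the resulting laws $\mu_t^\pm$. Then record the action that the expert prescribes at a fixed state $x$.

\begin{lem}\label{l:probe}
For a regular cost,
\begin{equation}\label{probe}
\frac12\frac{d}{dt}\Big[\alpha(\mu_t^+,x)-\alpha(\mu_t^-,x)\Big]_{t=0}=\int Z(x,y)v(y)\,\mu(dy).
\end{equation}
If $\mu$ has full support, these measurements determine $Z$.
\end{lem}
\begin{proof}
By Theorem~\ref{t:rec} and It\^o's formula, the derivative of $\alpha(\mu^\pm_t,x)$ at $t=0$ is $\int\cG_y^{\alpha\pm v}\chi(x,y)\mu(dy)$. The generator is quadratic in the control, so $\cG^{\alpha+v}-\cG^{\alpha-v}=2v^\top\cD$. This gives \eqref{probe}. The last claim follows from the continuity of $Z$.
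\end{proof}

\subsection{Model-Free Implementation}
Given states $x_1,\dots,x_N$, consider the linear equations
\begin{equation}\label{lin}
X_iZ(x_i,x_j)=Z(x_j,x_i)^\top X_j,\qquad X_i\in\mathbb S^m,\quad 1\le i,j\le N .
\end{equation}
Algorithm~\ref{alg} solves them by least squares. The next theorem shows that the required rank condition holds almost surely, with a number of states that does not depend on $n$.

\begin{algorithm}[t]
\caption{Model-free recovery of the control curvature.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Fix $\mu$ with full support. Draw $N\ge m^3+m^2+m$ states independently from a density on $\R^n$.
\STATE \textbf{Data collection:} Obtain the matrices $Z(x_i,x_j)$ from \eqref{probe}.
\STATE \textbf{Least squares:} Minimize the sum of squared residuals of \eqref{lin}, subject to $\sum_i\operatorname{tr}X_i=1$.
\end{algorithmic}
\end{algorithm}

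\begin{thm}\label{t:sample}
Fix a regular cost and a distribution $\mu$. Suppose that $\Lambda$ and $Z$ are real-analytic in the space variables, and that the policy is responsive at $(\mu,x)$ for at least one $x$. If $N\ge m^3+m^2+m$, then for Lebesgue-almost every $(x_1,\dots,x_N)$ the solutions of \eqref{lin} are exactly the multiples of $(\Lambda(x_i))_{i\le N}$.
\end{thm}
\begin{proof}
By analyticity, the dimension of the solution space takes its least value $a_N$ almost everywhere. Reciprocity gives $a_N\ge1$.

First, we show that $a_N$ is nonincreasing for $N\ge m$. Put $\mathbf Z(x)=[Z(x,x_1),\dots,Z(x,x_m)]$. By Lemma~\ref{l:rigid}, part 2), this matrix has rank $m$ for some $(x,x_1,\dots,x_m)$, and hence for almost all. At any further state $x$ where the rank is $m$, equations \eqref{lin} force the corresponding unknown to equal
\begin{equation}\label{ext}
X(x)\triangleq\big[Z(x_1,x)^\top X_1,\dots,Z(x_m,x)^\top X_m\big]\,\mathbf Z(x)^\top\big(\mathbf Z(x)\mathbf Z(x)^\top\big)^{-1}.
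\end{equation}
Restriction of solutions to the first $N\ge m$ states is thus almost everywhere injective, and $a_{N+1}\le a_N$.

Next, we show that $a_{N+2}=a_N$ implies $a_N=1$ for $N\ge m$. By Fubini's theorem, for almost every $(x_1,\dots,x_N)$ and then almost every pair $(x,y)$, each solution $(X_i)$ extends to the $N+2$ states. The new entries are $X(x)$ and $X(y)$ from \eqref{ext}. We may also assume that the set $G=\{\det\mathbf Z\mathbf Z^\top\ne0\}$ is open and dense, and that the columns of each $Z(x_i,\cdot)$ span $\R^m$.

By continuity, $X$ is symmetric on $G$ and satisfies \eqref{recX}. Lemma~\ref{l:rigid} gives $X=c\Lambda$ on some ball, for a real constant $c$. The function $\det(\mathbf Z\mathbf Z^\top)(X-c\Lambda)$ extends analytically to $\R^n$, so $X=c\Lambda$ on $G$. The equations for the pair $(x_i,x)$ and \eqref{rec} now give $(X_i-c\Lambda(x_i))Z(x_i,x)=0$ for almost all $x$, and hence for all $x$. Therefore $X_i=c\Lambda(x_i)$, and $a_N=1$.

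Finally, $a_m\le m^2(m+1)/2$, and $a_N$ drops at least once in every two steps until it reaches one. This happens no later than $N=m+m^2(m+1)$.
\end{proof}

\begin{rem}
Under Theorem~\ref{t:sample}, Algorithm~\ref{alg} with exact data almost surely returns $X_i=\Lambda(x_i)/\sum_j\operatorname{tr}\Lambda(x_j)$. Its objective is then positive definite on $\{\sum_i\operatorname{tr}X_i=0\}$. A small error $\epsilon$ in the data therefore changes the output by $O(\epsilon)$, with a constant that depends on the sample.
\end{rem}

\section{Examples}\label{s:ex}
The examples below are in closed form, and $\cO=\cP$. When $\ell$ and $V$ are specified, $F$ is defined by \eqref{hjb}. In each such case $F\in\mathcal C^2$ by direct differentiation.

\medskip\noindent\textbf{Example 1 (LQ experts are not identifiable).}
Take the model of Remark~\ref{r:lq}, with $B$ of rank $m$ and $\bar K_eB\ne0$. Both numerical examples of \citet{CLW} satisfy these two conditions. By \eqref{rec}, $\bar K_eB$ is diagonalizable over $\R$, so $e^\top\bar K_eB=\lambda e^\top$ for some $e\neq0$ and $\lambda\ne0$. Let $\varphi$ be any tame function on $\R$ with $\varphi(0)=\varphi'(0)=0$ and with $\lambda\varphi''$ bounded and nonnegative. Put $s=e^\top\bar K_e\bar x$ and
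\[
\tilde\ell=\ell+\lambda\varphi\big(-e^\top(u+K_ex)\big),\qquad \tilde V=V+\varphi(s).
\]
With $v=u-\alpha(\mu,x)$, direct substitution gives
\[
\tilde H(\mu,x,u)-\tilde H(\mu,x,\alpha)=\cA+\lambda\big[\varphi(s-e^\top v)-\varphi(s)+\varphi'(s)\,e^\top v\big]\ge\cA .
\]
The new cost is therefore regular, with the same policy and with curvature $\Lambda+\lambda\varphi''(s)ee^\top$. Here $\cU(x)=-K_ex+\operatorname{range}\bar K_e$, and $e$ is not orthogonal to this range. Hence \eqref{eq} fails whenever $\varphi''$ is not constant. The ambiguity is infinite-dimensional.

\medskip\noindent\textbf{Example 2 (Nearby experts are identifiable).}
Keep the same dynamics and the same indefinite $\ell$. Replace $V$ by $V+\varepsilon\cK$, with $\omega(x)=e^{-\|x\|^2}$. The Hamiltonian is still quadratic in $u$, and for small $\varepsilon$,
\begin{align*}
\Lambda&=2(R_e+D^\top P_eD)+\varepsilon D^\top\nabla^2\cK_1D\ \ge\ R_e+D^\top P_eD,\\
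\alpha&=-\Lambda^{-1}\big[2(B^\top P_e+D^\top P_eC)x+2B^\top S_e\bar x+\varepsilon B^\top\nabla\cK_1+\varepsilon D^\top\nabla^2\cK_1\,Cx\big].
\end{align*}
Since $\kappa$ is a Schwartz function, (R3) and (R4) hold. As $\varepsilon\to0$, the cost and policy converge pointwise to those of the LQ expert. For $\varepsilon\ne0$, Proposition~\ref{p:gen} shows that the new kernel $V_2$ has rank at least $\binom{n+k}{n}-1-n$ everywhere, which exceeds $3h_k$ for large $k$. By \eqref{bounds}, the policy is responsive on a dense set. Theorem~\ref{t:main} therefore applies for every small $\varepsilon\ne0$.

\medskip\noindent\textbf{Example 3 (The order of the threshold is sharp).}
Let $dx=u\,dt+dw$ in $\R^n$, with $\ell=\|u\|^2/2$, $\rho>0$ and $\omega\equiv1$. The choice $V=\cK$ gives a regular cost with policy $\alpha=-\nabla\cK_1$. Its interaction is $F=\rho\cK+F^0$, where $F^0$ does not depend on $\rho$. By Proposition~\ref{p:gen}, $F$ is rich on a dense set for all but countably many $\rho$. Theorem~\ref{t:main} then applies, including part (3).

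Now let $n\ge2$. Let $\mu'$ and $\mu''$ be the marginals of the first $n-1$ coordinates and of the last coordinate, and take $V=\cK(\mu')+\cK(\mu'')$. Apply the determinant argument of Proposition~\ref{p:gen} to derivatives in the first $n-1$ variables. For all but countably many $\rho$, it gives on a dense set
\[
\rk_kF_2\ge\binom{n-1+k}{n-1}-1\quad\text{for all }k,
\]
and the right side is asymptotic to $h_{k+2}/2$. However, the pair
\[
\tilde\ell=\ell+u_n^2/2,\qquad \tilde V=\cK(\mu')+2\cK(\mu'')
\]
has the same policy. Its advantage is $\cA+(u_n-\alpha_n)^2/2$, where $\cA=\|u-\alpha\|^2/2$. The actions $\alpha(\delta_y,x)$ cover a neighborhood of $\alpha(\delta_x,x)=0$, so \eqref{eq} fails. Thus the constant $14$ in Definition~\ref{d:rich} cannot be replaced by any number below $1/2$.

\medskip\noindent\textbf{Example 4 (Cooperation is essential).}
Take $n=m=1$ and the identifying policy $\alpha=-\nabla\cK_1$ of Example~3. Let $\tilde\ell(u)$ be any tame, uniformly convex function, and define
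\begin{align*}
U(\mu,x)&=-\int_0^x\tilde\ell'(\alpha(\mu,z))\,dz,\\
\tilde f(\mu,x)&=\rho U-\tilde\ell(\alpha)-\cG^\alpha_xU-\int\cG_y^{\alpha}\,\dd_yU(\mu,x)\,\mu(dy).
\end{align*}
Then $\alpha$ minimizes $\tilde\ell(u)+\cG^uU$. The second line is the master equation of the MF game with individual running cost $\tilde\ell(u)+\tilde f(\mu,x)$, so $\alpha$ is an equilibrium feedback of that game. Read as a social optimum, this policy forces the control cost to be quadratic on the demonstrated actions. Read as a Nash equilibrium, it is compatible with every such $\tilde\ell$.

\section{Conclusion}\label{s:end}
For regular social costs with rich interaction, one deterministic MF policy determines the objective up to scale and shaping on the demonstrated actions. The result allows indefinite costs, underactuation and control-dependent noise. Its source is the reciprocity of cooperative responses, which carries little information in LQ models and much more in nonlinear ones. We have assumed the MF limit, exact policy data and smooth value functions, and our rank condition is sufficient but not claimed to be necessary. Stability estimates for the whole cost, and the case of exactly optimal finite populations, remain open.

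\end{document}
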